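# Bounded Memory Suffices for a Continuous Cost Criterion Exactly When Randomized Markov Policies Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite stochastic control problems in which a $d$-dimensional cost is accumulated and a weakly continuous function $\Phi$ of its distribution is minimized. We show that if a fixed number of memory states suffices for optimality in all such problems, then randomized Markov policies suffice. This happens exactly when the optimal value is determined by the additive and exponential dynamic programming algorithms. No monotonicity, convexity, or time consistency of $\Phi$ is assumed for these results. We then list the criteria in question explicitly in two cases: $\Phi$ monotone with $d=1$, and $\Phi$ monotone and quasiconvex under mixing with $d$ arbitrary. Besides the exponential criteria, both lists contain a second family, related to relative entropy, for which randomization may be indispensable.

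## 1. Introduction

Denardo [7] and Bertsekas [5] base dynamic programming (D.P.) on a monotone mapping. In [5] a policy is by definition a sequence of functions of the current state, and the examples involving uncertainty are the additive, minimax, and exponential cost functionals. We ask how far beyond these examples such policies remain optimal, even if they may randomize and use a bounded amount of memory.

*Example.* A first stage produces cost 0 or 2 with equal probability, and leads in both cases to the same state. There one chooses between a sure cost of 1, and a cost that is 3 with probability $1/4$ and 0 otherwise. We minimize $E\max(Y-2,0)$, where $Y$ is the total cost. Every randomized Markov policy yields $1/2$. Remembering the first cost yields $3/8$.

The usual remedy is to adjoin the accumulated cost to the state [3], [4]. One might hope that for some criteria a few bits would always do instead. Proposition 1 shows that for continuous criteria there is no such intermediate case. Either randomized Markov policies are always optimal, or for every $k$ there is a two-stage problem in which $k$ memory states are too few. The first alternative holds precisely when the additive and exponential mappings of [5] determine the optimal value.

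Propositions 2 and 3 make the first alternative explicit for monotone criteria. Proposition 2 treats scalar costs. Proposition 3 treats vector costs and convex level sets, which is the setting of constrained Markov decision problems [2].

The closest earlier characterizations assume a recursion. Kupper and Schachermayer [14] derive the exponential criteria from law invariance and time consistency. Marthe, Garivier, and Vernade [16] show that these are essentially the only continuous criteria optimized by backward induction on distributions. We require much less, since the optimal policy may be found by any method and may depend on the initial state. The difference is real: the entropic value-at-risk of Ahmadi-Javid [1] is not time consistent, yet it has optimal Markov policies [10], [19]. For criteria that depend only on the expected cost vector, sufficiency of randomized Markov policies follows from Derman and Strauch [8].

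Several ideas in the proofs come from elsewhere. We linearize $\Phi$ in the spirit of Machina's local utility functions [15], using normals to level sets in place of derivatives. Lemma 1 is a form of the mean value inequality of Clarke and Ledyaev [6]. Lemma 2 ends with a discrete version of Pfanzagl's characterization of linear and exponential utilities [18]. The ordering of distributions in §5 is studied in [17], and Lemma 5 is an argument of Markov–Krein type [12].

## 2. Notation and assumptions

1. The dimension $d\ge1$ is fixed, and $B_n=[-n,n]^d$. Inequalities between vectors are componentwise.

2. For compact $B\subset R^d$, $\mathcal P(B)$ is the set of probability laws on $B$ with the weak topology. We put $\mathcal P=\bigcup_n\mathcal P(B_n)$. The unit mass at $y$ is $\delta_y$. If $Z$ is finite, we regard $\mathcal P(Z)$ as a subset of the Euclidean space $R^Z$.

3. We write $\langle v,\mu\rangle=\int v\,d\mu$ and $\Lambda_\mu(\theta)=\log\int e^{\theta\cdot y}\mu(dy)$.

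4. $V$ is the set of functions on $R^d$ of either of the forms
$$\gamma+\beta e^{\theta\cdot y},\qquad \gamma+\xi\cdot y\qquad(\beta,\gamma\in R,\ \ \theta,\xi\in R^d).$$
We call $\theta$ the *exponent*, with $\theta=0$ for affine functions. Each $v\in V$ attains its extreme values over a box at vertices. Let $\omega$ be the oscillation of $v$ over $B_{n+1}$. Moving a unit distance in the direction of $\theta$, or of $\xi$, shows that
$$|\nabla v(y)|\le\omega\,\frac{|\theta|}{e^{|\theta|}-1}\le\omega\qquad\forall y\in B_n,\tag{1}$$
where the fraction is read as 1 at $\theta=0$.

5. A *criterion* is a function $\Phi:\mathcal P\to R$. We also write $\Phi(Y)$ for its value at the law of a bounded random vector $Y$.

The following is assumed throughout.

**Continuity assumption.** $\Phi$ is continuous on each $\mathcal P(B_n)$.

This admits continuous expected utilities, mean-variance criteria, and conditional value-at-risk. It excludes quantiles and the pure worst-case criterion. Two further assumptions are used only in §5.

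**Assumption M (Monotonicity).** If $Y\le Y'$ almost surely, then $\Phi(Y)\le\Phi(Y')$.

**Assumption Q (Quasiconvexity).** Each set $\{\mu\mid\Phi(\mu)\le c\}$ is convex.

## 3. Problem formulation

A *problem* has a finite horizon $N$, a given initial state $x_0$, and finite state, control, and disturbance sets. The system and the total cost are
$$x_{t+1}=f_t(x_t,u_t,w_t),\quad u_t\in U_t(x_t),\qquad Y=\sum_{t=0}^{N-1}g_t(x_t,u_t,w_t)\in R^d.$$
The law of $w_t$, given the past, depends only on $(t,x_t,u_t)$.

A *policy* draws $u_t$ from a distribution that may depend on the whole history $(x_0,u_0,w_0,\dots,x_t)$. It is *optimal* if it minimizes $\Phi(Y)$. By Kuhn's theorem [13], the attainable laws of $Y$ are exactly the mixtures of the finitely many laws given by nonrandomized policies. They form a polytope, so an optimal policy exists.

A policy is *randomized Markov* if the distribution of $u_t$ depends only on $(t,x_t)$. A *$k$-state controller* has a memory variable $m_t\in\{1,\dots,k\}$, with $m_0=1$, and operates by rules
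$$u_t=a_t(x_t,m_t),\qquad m_{t+1}=b_t(m_t,x_t,u_t,w_t).$$
A *$k$-memory policy* is an initial lottery over $k$-state controllers. Neither the clock nor the outcome of the lottery is charged to the memory. Randomized decisions and updates are included, because all random draws can be made in advance. In particular, a randomized Markov policy is a 1-memory policy.

A class of policies is *adequate* for $\Phi$ if it contains an optimal policy in every problem.

Two of the monotone mappings of [5, §3] play a special role:
$$H_t(x,u,J)=E\{\xi\cdot g_t(x,u,w)+J[f_t(x,u,w)]\mid x,u\},\qquad\bar J=0,\tag{2}$$
$$H_t(x,u,J)=E\{e^{\theta\cdot g_t(x,u,w)}J[f_t(x,u,w)]\mid x,u\},\qquad\bar J=\pm1.\tag{3}$$
The D.P. algorithm $J_N=\bar J$, $J_t(x)=\min_uH_t(x,u,J_{t+1})$ gives as $J_0(x_0)$ the minimum over all policies of $E\{\xi\cdot Y\}$ and of $E\{\pm e^{\theta\cdot Y}\}$, respectively; see also [11]. We call these numbers, for all $\xi$, all $\theta$, and both signs, the *D.P. values* of the problem. To know them is to know the minimum of $Ev(Y)$ for each $v\in V$.

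Finally, a *test problem of order $k$* has two stages. The first stage offers no choice. It leads either to an idle state, where no further cost arises, or to a decision state. The decision state is reached with one of $k+1$ distinct costs and has $k+1$ controls.

## 4. Results under the continuity assumption

We say that a set $C\subset\mathcal P$ *surrounds* $\mu$ if for every $v\in V$ there is a $\nu\in C$ with $\langle v,\nu\rangle\le\langle v,\mu\rangle$.

**PROPOSITION 1.** *For a continuous criterion $\Phi$ the following are equivalent.*

(a) *For some $k$, the $k$-memory policies are adequate.*

(b) *The randomized Markov policies are adequate.*

(c) *Whenever a compact convex set $C\subset\mathcal P(B_n)$ surrounds $\mu\in\mathcal P(B_n)$, we have $\min_C\Phi\le\Phi(\mu)$.*

(d) *Any two problems with the same D.P. values have the same optimal value of $\Phi$.*

The main step is from (a) to (c), and it requires three lemmas.

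**LEMMA 1.** *Let $F$ be a closed subset of a Euclidean space and $\mu\in F$. Let $C$ be a nonempty compact convex set disjoint from $F$. There are a point $z\in F$, as close as desired to the convex hull of $C\cup\{\mu\}$, and a vector $\psi$ such that*
$$\langle\psi,z'-z\rangle\le\tfrac12|z'-z|^2\qquad\forall z'\in F,\tag{4}$$
$$\langle\psi,\nu-\mu\rangle>0,\qquad\langle\psi,\nu-z\rangle>0\qquad\forall\nu\in C.\tag{5}$$

*Proof.* Let $D(t)$ be the distance from $C_t=(1-t)\mu+tC$ to $F$. Then $D$ is continuous and $D(0)=0$. Fix $0<\eta<D(1)$, and let $t$ be the largest point of $[0,1]$ with $D(t)\le\eta(1+t)/2$. Equality holds at $t$, and $0<t<1$.

Choose $z\in F$ and $\zeta=(1-t)\mu+t\nu^*\in C_t$ at distance $D(t)<\eta$, and put $\psi=\zeta-z$. Expanding $|\zeta-z'|^2\ge|\zeta-z|^2$ gives (4). Since $\zeta$ is the projection of $z$ on $C_t$, we have $\langle\psi,\nu-\nu^*\rangle\ge0$ for $\nu\in C$. For small $\delta>0$,
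$$|\psi+\delta(\nu^*-\mu)|\ge D(t+\delta)>|\psi|+\eta\delta/2.$$
Hence $\langle\psi,\nu^*-\mu\rangle\ge\eta|\psi|/2>0$. Both parts of (5) follow, the second because $\nu^*-z=(1-t)(\nu^*-\mu)+\psi$. Q.E.D.

For positive integers $n,m,k$, put $\eta=1/(m\,k!)$. Let $Z$ be the set of points of the lattice $\eta\mathbb Z^d$ whose coordinates are at most $n+1+k\eta$ in absolute value. Let $Z_0=B_{n+1}\cap m^{-1}\mathbb Z^d$. Thus $Z_0\subset Z\subset B_{n+2}$.

**LEMMA 2.** *Assume that every test problem of order $k$ has an optimal $k$-memory policy. Let $z\in\mathcal P(Z)$ have full support. Let $\psi\in R^Z$ satisfy the inequality in (4) for all $z'\in\mathcal P(Z)$ with $\Phi(z')\le\Phi(z)$. Then $\psi$ agrees on $Z_0$ with a function in $V$.*

*Proof.* Fix a coordinate vector $e$. Put $s_i=i\eta e$ for $i=0,\dots,k$, and $Z'=\{y\in Z\mid y+s_k\in Z\}$. Each set $s_i+Z'$ lies in $Z$ and contains $Z\cap B_{n+1}$. Let $\psi_i\in R^{Z'}$ be the function $y\mapsto\psi(s_i+y)$ minus its average over $Z'$. If some $\psi_i$ vanishes, then $\psi$ is constant on $Z_0$ and we are done. So assume that none vanishes.

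We claim that two of the $\psi_i$ are positive multiples of each other. Suppose not. For small $\kappa>0$, subtracting $\kappa\psi_j/|\psi_j|$ from the uniform law on $Z'$ gives a law $\lambda_j$. By the Cauchy–Schwarz inequality there is a $\delta>0$ such that
$$\langle\psi,\delta_{s_i}*(\lambda_j-\lambda_i)\rangle=\kappa\Big(|\psi_i|-\frac{\langle\psi_i,\psi_j\rangle}{|\psi_j|}\Big)\ge\delta\qquad\forall i\ne j.\tag{6}$$

Let $\bar\lambda=(k+1)^{-1}\sum_i\delta_{s_i}*\lambda_i$. For small $\varepsilon>0$ we have $z-\varepsilon\bar\lambda\ge0$, and we form the following test problem. For each $i$, the decision state is reached at cost $s_i$ with probability $\varepsilon/(k+1)$. For each $y\in Z$, the idle state is reached at cost $y$ with probability $(z-\varepsilon\bar\lambda)(y)$. Control $j$ produces a further cost with law $\lambda_j$.

A policy that uses control $j$ after cost $s_i$ with probability $P_{ij}$ gives the law $z+\varepsilon D_P\in\mathcal P(Z)$, where
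$$D_P=\frac1{k+1}\sum_{i,j}P_{ij}\,\delta_{s_i}*(\lambda_j-\lambda_i),\qquad|D_P|\le2.$$
The identity matrix gives $z$. An optimal $k$-memory policy therefore satisfies $\Phi(z+\varepsilon D_P)\le\Phi(z)$. A $k$-state controller uses at most $k$ different controls at the decision state, so for this policy $\sum_{i\ne j}P_{ij}\ge1$. From (4) and (6) we obtain
$$\varepsilon\delta/(k+1)\le\varepsilon\langle\psi,D_P\rangle\le2\varepsilon^2.$$
This is false for small $\varepsilon$, and the claim is proved.

Thus for some integer $1\le p\le k$, some $\beta>0$, and some $\gamma$,
$$\psi(y+p\eta e)=\beta\psi(y)+\gamma\qquad\forall y\in Z\cap B_{n+1}.$$
Since $p$ divides $k!$, we may iterate this relation to a step of length $1/m$. For each coordinate vector $e_l$ we obtain an increasing affine map $\alpha_l:R\to R$ with
$$\psi(y+e_l/m)=\alpha_l(\psi(y))\qquad\text{whenever }y,\ y+e_l/m\in Z_0.$$
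The maps $\alpha_l\alpha_{l'}$ and $\alpha_{l'}\alpha_l$ have the same slope and agree at $\psi(0)$, so the $\alpha_l$ commute.

If all slopes equal 1, then $\psi$ is affine on $Z_0$. Otherwise one of the maps has a unique fixed point $\gamma^*$, which all the others must fix. A step in any given coordinate direction then multiplies $\psi-\gamma^*$ by a positive constant. Hence $\psi-\gamma^*$ is a multiple of an exponential on $Z_0$. Q.E.D.

**LEMMA 3.** *Assume that every test problem of order $k$ has an optimal $k$-memory policy. Let $C\subset\mathcal P(B_n)$ be nonempty, compact, and convex, with $\Phi>c$ on $C$. Let $\mu\in\mathcal P(B_n)$ satisfy $\Phi(\mu)\le c$. Then there is a $v\in V$ with*
$$\langle v,\nu-\mu\rangle>0\qquad\forall\nu\in C.\tag{7}$$
*Under Assumption Q, a single $v$ serves for all such $\mu$.*

*Proof.* Choose $c<c'<\min_C\Phi$. Round each coordinate of a point of $B_n$ at random to an adjacent multiple of $1/m$, preserving its mean. This defines a continuous affine map $\lambda\mapsto\hat\lambda$ of $\mathcal P(B_n)$ into itself, which moves mass by at most $\sqrt d/m$.

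Let $\sigma$ be the uniform law on $Z$. For a law $\rho$ on the vertices of $B_{n+1}$, put
$$[\lambda,\rho]=(1-2\tau)\hat\lambda+\tau\rho+\tau\sigma.$$
The criterion is uniformly continuous on $\mathcal P(B_{n+2})$. We can therefore choose $\tau\in(0,1/2)$ small, and then $m$ large, so that $2\sqrt d/m\le2^{-d}\tau$ and, for all $\rho$,
$$\Phi([\lambda,\rho])\le c'\ \text{ if }\lambda\in\mathcal P(B_n),\ \Phi(\lambda)\le c;\qquad\Phi([\nu,\rho])>c'\ \text{ if }\nu\in C.$$

Let $\rho_0$ be uniform on the vertices. Apply Lemma 1 to $F=\{z'\in\mathcal P(Z)\mid\Phi(z')\le c'\}$, the point $[\mu,\rho_0]$, and the set of all $[\nu,\rho]$ with $\nu\in C$. Every law in their convex hull is at least $\tau\sigma$, so $z$ can be taken with full support. By Lemma 2, $\psi$ agrees on $Z_0$ with some $v\in V$.

The terms in $\sigma$ cancel in the first part of (5), leaving
$$(1-2\tau)\langle v,\hat\nu-\hat\mu\rangle>\tau\langle v,\rho_0-\rho\rangle.\tag{8}$$
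Let $\omega$ be the oscillation of $v$ on $B_{n+1}$. Concentrating $\rho$ at a minimizing vertex gives $\langle v,\hat\nu-\hat\mu\rangle>2^{-d}\tau\omega$. By (1), removing the hats changes the left side by at most $2\omega\sqrt d/m$. This proves (7).

Under Q the set $F$ is convex, so (4) implies $\langle\psi,z'-z\rangle\le0$ on $F$. Together with the second part of (5), this gives (8), with the same $v$, for every $\mu\in\mathcal P(B_n)$ with $\Phi(\mu)\le c$. Q.E.D.

*Proof of Proposition 1.* Clearly (b) implies (a). Lemma 3, with $c=\Phi(\mu)$, shows that (a) implies (c).

If two problems have the same D.P. values, the polytope of laws attainable in either one surrounds every law attainable in the other. Thus (c) implies (d).

Assume (d). We first note that (c) holds when $C$ is the convex hull of finitely many laws and these laws and $\mu$ have finite support. To see this, take the one-stage problem whose controls produce the given laws, and add a control that produces $\mu$. The addition changes no D.P. value, so it does not change the optimal value.

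Now take an optimal policy in any problem. We make it Markov at one pair $(t,x)$ after another, in order of decreasing $t$. Suppose it is already Markov at all stages after $t$, and let $\mu$ be its law. We may assume that $(t,x)$ is reached with positive probability.

Replace all decisions at $(t,x)$ by one distribution $q$ on $U_t(x)$, and call the resulting law $\nu_q$. It is affine in $q$. For a history $h$ ending at $(t,x)$, let $P(h)$ be its probability, $S(h)$ its accumulated cost, and $q_h$ the original decision. For $\theta\in R^d$ put
$$q^\theta=\frac{\sum_hP(h)e^{\theta\cdot S(h)}q_h}{\sum_hP(h)e^{\theta\cdot S(h)}}.$$
Given $(x_t,u_t)$, the cost from stage $t$ onward is independent of $h$. Hence $\langle v,\nu_{q^\theta}\rangle=\langle v,\mu\rangle$ for every $v\in V$ with exponent $\theta$, including the affine functions when $\theta=0$.

The polytope $\{\nu_q\}$ therefore surrounds $\mu$, and some choice of $q$ preserves optimality. After finitely many steps we obtain (b). Q.E.D.

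Only test problems were used in Lemma 3, so the negative alternative takes a strong form.

**COROLLARY 1.1.** *If randomized Markov policies are not adequate, then for every $k$ there is a test problem of order $k$ with no optimal $k$-memory policy.*

In such a problem the controller needs as many memory states as there are accumulated costs at the decision state. In particular, no bound in terms of the numbers of states and stages is possible.

**COROLLARY 1.2.** *Let the conditions of Proposition 1 hold. Then an optimal randomized Markov policy also exists in every infinite horizon problem with finite sets at each stage and $\sum_t\max|g_t|<\infty$. This includes finite discounted problems.*

*Proof.* The partial sums $Y_N$ converge to $Y$ uniformly. The randomized Markov policies form a compact product of simplices, on which the law of $Y$ is consequently continuous. Hence there is a best one.

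Given any policy $\pi$, choose randomized Markov policies $\pi^N$ that are at least as good as $\pi$ for $\Phi(Y_N)$. Any limit point of $\{\pi^N\}$ is at least as good as $\pi$ for $\Phi(Y)$. Q.E.D.

It is essential that costs can be subdivided, as they were in Lemma 2.

*Counterexample 1.* Let $\Phi(Y)=E\cos\pi Y$, and allow only integer costs. Two memory states suffice, since it is enough to record the parity of the accumulated cost. Markov policies do not suffice. If the first cost is 0 or 1 with equal probability and the control adds 0 or 1, they all yield 0, while the optimal value is $-1$.

## 5. Results under Assumptions M and Q

We now solve condition (c). The following lemma is the source of the second family of criteria.

**LEMMA 4.** *Let $C\subset\mathcal P(B_n)$ be nonempty, compact, and convex. Let $h$ be a real concave function on a convex set $\Theta\subset R^d$. If for each $\theta\in\Theta$ some $\nu\in C$ satisfies $\Lambda_\nu(\theta)\ge h(\theta)$, then one $\nu\in C$ satisfies this for all $\theta\in\Theta$.*

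*Proof.* We may assume $\Theta$ nonempty. The function $\int e^{\theta\cdot y-h(\theta)}\nu(dy)$ is convex in $\theta$, and is affine and continuous in $\nu$ on a compact convex set. By the minimax theorem [9], its $\max_\nu\inf_\theta$ equals its $\inf_\theta\max_\nu$, which is at least 1. Q.E.D.

**Scalar costs.** Let $d=1$. Put $K_\theta(\mu)=\Lambda_\mu(\theta)/\theta$ for $\theta\ne0$. Let $K_0(\mu)$ be the mean and $K_\infty(\mu)$ the largest point of the support. Then $K_\theta(\mu)$ is continuous and nondecreasing in $\theta\in(-\infty,\infty]$. Define
$$L_s(\mu)=K_s(\mu)\quad(0\le s\le\infty),\qquad L_s(\mu)=\sup_{\theta<0}\frac{\Lambda_\mu(\theta)-s}{\theta}\quad(s<0).$$
For $s\ge0$ these are the additive, exponential, and minimax criteria of [5]. For $r>0$,
$$L_{-r}(\mu)\le a\iff\Lambda_\mu(\theta)\ge\theta a-r\quad\forall\theta<0.\tag{9}$$
By the duality formula of [1], $L_{-r}(\mu)$ is the smallest mean of a law whose relative entropy with respect to $\mu$ is at most $r$. We shall not need this interpretation.

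**PROPOSITION 2.** *Let $d=1$ and let M hold. The conditions of Proposition 1 hold if and only if there are nondecreasing functions $F_s:R\to(-\infty,\infty]$ such that*
$$\Phi(\mu)=\inf_{-\infty<s\le\infty}F_s[L_s(\mu)]\qquad\forall\mu\in\mathcal P.\tag{10}$$
*In that case, for every $\mu$ there is an $s$ such that*
$$L_s(\nu)\le L_s(\mu)\ \Longrightarrow\ \Phi(\nu)\le\Phi(\mu).\tag{11}$$

Write $\nu\preceq\lambda$ if $K_\theta(\nu)\le K_\theta(\lambda)$ for all real $\theta$. These are linear inequalities, since $K_\theta$ is an increasing function of the integral of $e_\theta(y)=\int_0^ye^{\theta t}dt$.

Under M, condition (c) has the following one-sided form for compact convex $C\subset\mathcal P(B_n)$ and $\mu\in\mathcal P(B_n)$:
$$\min_{\nu\in C}K_\theta(\nu)\le K_\theta(\mu)\ \ \forall\theta\in R\quad\Longrightarrow\quad\min_C\Phi\le\Phi(\mu).\tag{12}$$
Indeed, the convex hull of $C\cup\{\delta_n\}$ surrounds $\mu$, and by M the minimum of $\Phi$ over this hull equals $\min_C\Phi$. In particular,
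$$\nu\preceq\lambda\ \Longrightarrow\ \Phi(\nu)\le\Phi(\lambda).\tag{13}$$
We show next that $\Phi$ is determined by its values on two-point laws.

**LEMMA 5.** *Let $\mu\in\mathcal P([m,M])$ and $\theta\in R$. There is a law $\lambda=p\delta_a+(1-p)\delta_M$, with $a\in[m,M]$, such that $\mu\preceq\lambda$ and $K_\theta(\lambda)=K_\theta(\mu)$.*

*Proof.* We may assume $\mu\ne\delta_M$. Let $F$ be the distribution function of $\mu$. Since $F$ is nondecreasing, the barycenter of $F(y)e^{\theta y}dy$ on $[m,M]$ is at least that of $e^{\theta y}dy$. It is also less than $M$. We can therefore choose $a\in[m,M)$, and then $p>0$, so that $G=F-p1_{[a,M]}$ satisfies
$$\int_m^MG(y)e^{\theta y}dy=\int_m^MyG(y)e^{\theta y}dy=0.\tag{14}$$
If $p>1$, then $(y-a)G(y)$ is nonpositive, and negative on $(a,M]$, contrary to (14). So $p\le1$ and $\lambda$ is a law.

There is an $a'\in[a,M]$ such that $G\le0$ on $(a,a')$ and $G\ge0$ outside $[a,a']$. For real $\tau$, subtract from the convex function $e^{(\tau-\theta)y}$ its secant through $a$ and $a'$, or its tangent if $a=a'$. The product of the difference with $G$ is nonnegative. By integration by parts and (14),
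$$\langle e_\tau,\lambda-\mu\rangle=\int_m^MG(y)e^{\tau y}dy\ge0,$$
with equality at $\tau=\theta$. Q.E.D.

**LEMMA 6.** *Let M and condition (c) hold. For each $\mu\in\mathcal P([m,M])$ there is a law $\lambda=p\delta_a+(1-p)\delta_M$, with $a\in[m,M]$, such that $\mu\preceq\lambda$ and $\Phi(\lambda)\le\Phi(\mu)$.*

*Proof.* All laws in this proof are on $[m,M]$. Put $S(\nu)=\int_0^1\int e^{\theta y}\nu(dy)\,d\theta$. By uniqueness of Laplace transforms, $\nu\preceq\nu'$ and $\nu\ne\nu'$ imply $S(\nu)<S(\nu')$. Let $\mu^*$ maximize $S$ over the compact set $\{\nu\mid\mu\preceq\nu,\ \Phi(\nu)\le\Phi(\mu)\}$.

Let $T$ be the compact set of laws $\lambda$ of the stated two-point form with $\mu^*\preceq\lambda$. Suppose $\mu^*\notin T$. Then for some $\delta>0$, $T$ lies in the compact convex set
$$C=\{\nu\mid\mu^*\preceq\nu,\ S(\nu)\ge S(\mu^*)+\delta\}.$$
By Lemma 5 and (12), some $\nu\in C$ has $\Phi(\nu)\le\Phi(\mu^*)$. This contradicts the choice of $\mu^*$. Hence $\mu^*\in T$. Q.E.D.

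*Proof of Proposition 2.* Assume (10), and let $C$ and $\mu$ be as in (c). It suffices to find, for each $s$, a $\nu\in C$ with $L_s(\nu)\le L_s(\mu)$. For $0\le s<\infty$ this is immediate. For $s<0$ it follows from (9) and Lemma 4. For $s=\infty$, intersect the nonempty compact sets $\{\nu\in C\mid K_\theta(\nu)\le K_\infty(\mu)\}$, which decrease with $\theta$.

Conversely, assume (c). It is enough to prove (11), since (10) then holds with $F_s(a)=\sup\{\Phi(\nu)\mid L_s(\nu)\le a\}$.

Fix $\mu$ and let $A=\{\nu\mid\Phi(\nu)\le\Phi(\mu)\}$. We may assume $A\ne\mathcal P$, so that by M some $\delta_b$ is not in $A$. Let $m$ be the smallest point of the support of $\mu$. For every large integer $M$, Lemma 6 gives
$$\lambda_M=p_M\delta_{a_M}+(1-p_M)\delta_M\in A,\qquad\mu\preceq\lambda_M.$$
Monotonicity implies $m\le a_M<b$. We pass to a subsequence along which
$$a_M\to a,\qquad-\log p_M\to r\in[0,\infty],\qquad-M^{-1}\log(1-p_M)\to s\in[0,\infty].$$

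*Case 1: $r=0$.* For nonzero $\theta<s$ we have $K_\theta(\lambda_M)\to a$. Hence $K_s(\mu)\le a$. For $\theta>s$ we have $K_\theta(\lambda_M)\to\infty$.

Let $K_s(\nu)<a$. If $s<\infty$, choose $s'>s$ with $K_{s'}(\nu)<a$. For large $M$,
$$K_\theta(\nu)\le a_M\le K_\theta(\lambda_M)\quad(\theta\le s'),$$
$$K_\theta(\nu)\le K_\infty(\nu)\le K_{s'}(\lambda_M)\le K_\theta(\lambda_M)\quad(\theta>s').$$
If $s=\infty$, the first line holds for all $\theta$. In either case $\nu\in A$ by (13). Translating and using continuity, we obtain $\{L_s\le a\}\subset A$. This proves (11).

*Case 2: $r>0$.* Fix $0<r'<r$ and $a'<a$, and let $L_{-r'}(\nu)\le a'$. Choose $\delta>0$ with $a'+r'/\delta\ge K_\infty(\nu)$. For large $M$ and all $\theta\le-\delta$,
$$\int e^{\theta y}d\lambda_M\le e^{\theta a_M}\big(p_M+e^{-\delta(M-a_M)}\big)\le e^{\theta a'-r'}.$$
For these $\theta$ it follows that $K_\theta(\lambda_M)\ge a'-r'/\theta\ge K_\theta(\nu)$. For $\theta>-\delta$ we have $K_\theta(\lambda_M)\ge K_{-\delta}(\lambda_M)\ge K_\infty(\nu)$. By (13),
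$$\{L_{-r'}\le a'\}\subset A\qquad(0<r'<r,\ a'<a).\tag{15}$$

If $r=\infty$, then (9) and (15) put every law with an atom at $a'$ in $A$. Continuity would then give $A=\mathcal P$. So $r$ is finite.

Let $L_{-r}(\nu)\le a$. By (9) and (15), the law $(1-\varepsilon)\nu+\varepsilon\delta_a$, translated by $-\varepsilon$, belongs to $A$ for $0<\varepsilon<1$. Hence $\nu\in A$. Finally, for $\theta<0$ the relation $\mu\preceq\lambda_M$ gives
$$\int e^{\theta y}d\mu\ge p_Me^{\theta a_M}\to e^{\theta a-r}.$$
Thus $L_{-r}(\mu)\le a$, and (11) holds with index $-r$. Q.E.D.

Proposition 2 makes condition (d) explicit. Let $J^\theta$ be the minimum of $K_\theta$ in a given problem. It is computed by (2) or (3), or by minimax D.P. when $\theta=\infty$. By Lemma 4, the optimal value of (10) is the smaller of
$$\inf_{0\le s\le\infty}F_s(J^s)\qquad\text{and}\qquad\inf_{s<0}F_s\Big[\sup_{\theta<0}\,(J^\theta-s/\theta)\Big].$$

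If the criterion does not depend on the origin and unit of cost, only one parameter remains. Define
$$R_r(\mu)=\inf_{\theta>0}\frac{\Lambda_\mu(\theta)+r}{\theta}\quad(r\ge0),\qquad R_r=L_r\quad(r<0).$$
Thus $R_0$ is the mean, $R_r$ for $r>0$ is the entropic value-at-risk, and $R_{-r}(Y)=-R_r(-Y)$. Each $R_r$ satisfies the continuity assumption. For $r\ge0$ this is because restricting the infimum to $\theta\le T$ gives a continuous function of $\mu$ and an error of at most $r/T$.

**COROLLARY 2.1.** *Let $d=1$, let M hold, and let $\Phi(aY+b)=a\Phi(Y)+b$ for all $a>0$ and $b\in R$. The conditions of Proposition 1 hold if and only if $\Phi=R_r$ for some real $r$.*

*Proof.* Each $R_r$ has the form (10). For the converse, put $A=\{\Phi\le0\}$ and $R_\infty=K_\infty$. Let $I$ be the set of $r\in(-\infty,\infty]$ with $\{R_r<0\}\subset A$.

Let $\mu\in A$, take $s$ as in (11), and put $b=L_s(\mu)$. Then $\{L_s\le b\}\subset A$, and $b=\Phi(\delta_b)\le0$. If $s\le0$ or $s=\infty$, then $L_s=R_s$, and scaling shows that $s\in I$.

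If $0<s<\infty$, put $r=-sb$, so that $R_r(\mu)\le0$. Whenever $R_r(Y)<0$, there is a $\theta>0$ with $\log Ee^{\theta Y}<sb$. Then $K_s(\theta Y/s)<b$, and so $\Phi(Y)\le0$. Hence $r\in I$.

In all cases $R_r(\mu)\le0$ for some $r\in I$. Let $r_0=\inf I$. If $r_0=-\infty$, every law with an atom at $-1$ is in $A$, and continuity gives the impossible conclusion $A=\mathcal P$.

The function $r\mapsto R_r(\nu)$ is nondecreasing. It is also right continuous, being convex for $r<0$ and an infimum of increasing affine functions for $r\ge0$. Therefore $\{R_{r_0}<0\}\subset A\subset\{R_{r_0}\le0\}$. Translation gives $\Phi=R_{r_0}$, and continuity excludes $r_0=\infty$. Q.E.D.

The negative indices in (10) cannot be omitted, and for them randomization may be necessary.

*Counterexample 2.* Fix $r>0$ and choose $p<1/2$ with $2\sqrt{p(1-p)}=e^{-r}$. Consider a one-stage problem whose two controls produce $\delta_0$ and $\nu=p\delta_{-1}+(1-p)\delta_1$. The minimum of $\Lambda_\nu$ is $-r$ and is attained at a negative $\theta$. Hence $L_{-r}=0$ for both controls.

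For their equal mixture we have $\Lambda>-r$ everywhere. So $(\Lambda(\theta)+r)/\theta$ is negative for $\theta<0$, with limits $-1$ at $-\infty$ and $-\infty$ at 0. The mixture therefore has $L_{-r}<0$. In contrast, mixing never improves an infimum of nondecreasing functions of the $K_\theta$.

**Vector costs and convex constraints.** Let $d$ again be arbitrary, and put $\Theta_0=\{\theta\in R^d\mid\theta\le0,\ \theta\ne0\}$.

**PROPOSITION 3.** *Let M and Q hold. The conditions of Proposition 1 hold if and only if, for every $c>\inf\Phi$, the set $A=\{\Phi\le c\}$ has one of the forms*
$$\{\nu\mid\Lambda_\nu(\theta)\le b\},\qquad\theta\ge0,\ \theta\ne0,\ b\in R,\tag{16}$$
$$\{\nu\mid\Lambda_\nu(\theta)\ge h(\theta)\ \ \forall\theta\in\Theta\},\tag{17}$$
*where $\Theta\subset\Theta_0$ is convex, possibly empty, and $h:\Theta\to R$ is concave.*

The classical constraints $EY\le b$ are the case $\Theta=\Theta_0$, $h(\theta)=\theta\cdot b$ of (17). The two forms are markedly asymmetric. A risk-averse exponential constraint must stand alone, while risk-seeking ones may be combined in any concave family.

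For the necessity part, fix $c>\inf\Phi$. Call a continuous function $\varphi$ on $R^d$ *valid* if $\langle\varphi,\nu\rangle\le0$ for all $\nu\in A$.

**LEMMA 7.** *Let Q and the conditions of Proposition 1 hold.*

(a) *If $\nu\notin A$, there is a valid $v\in V$ with $\langle v,\nu\rangle>0$.*

(b) *If $\varphi$ is valid, there is a valid $v\in V$ with $\varphi\le v$ on $R^d$.*

*Proof.* In (b) we may assume that $\varphi(y)>0$ for some $y$, and we put $\nu=\delta_y$. In both parts choose $\mu$ with $\Phi(\mu)<c$, and $n$ with $\mu,\nu\in\mathcal P(B_n)$. Write $B=B_{n+1}$.

For small $\tau>0$, the set $(1-\tau)\mu+\tau\mathcal P(B)$ lies in $A$, and $C=(1-\tau)\nu+\tau\mathcal P(B)$ is disjoint from $A$. In (b) we also arrange that $\langle\varphi,\cdot\rangle>0$ on $C$. Put $C_j=C$ in (a), and $C_j=\{\lambda\in\mathcal P(B_j)\mid\langle\varphi,\lambda\rangle\ge1/j\}$ in (b). For large $j$, $C_j$ contains $C$ and is disjoint from $A$.

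Lemma 3 gives nonconstant $v_j\in V$ which, after addition of a constant, have nonpositive integrals on $A\cap\mathcal P(B_j)$ and nonnegative integrals on $C_j$. Scale $v_j$ to have oscillation 1 on $B$. Then
$$(1-\tau)\langle v_j,\mu\rangle+\tau\max_Bv_j\le0\le(1-\tau)\langle v_j,\nu\rangle+\tau\min_Bv_j.\tag{18}$$
Hence $|v_j|\le1$ on $B$ and $\langle v_j,\nu-\mu\rangle\ge\tau$. By (1), the exponents of the $v_j$ and the gradients $\nabla v_j(0)$ are bounded. A subsequence therefore converges, uniformly on compact sets, to some $v\in V$.

The limit $v$ is valid, has oscillation 1 on $B$, and satisfies (18). The left side of (18) forces $\min_Bv<0$. The right side then gives $\langle v,\nu\rangle>0$, which proves (a).

In (b), the convex set $\{(\langle\varphi,\lambda\rangle,\langle v,\lambda\rangle)\mid\lambda\in\mathcal P\}$ misses the open quadrant $(0,\infty)\times(-\infty,0)$. Separation gives $\alpha\varphi\le\beta v$ with $\alpha,\beta\ge0$ not both zero. Since $v$ takes a negative value, $\alpha>0$. The function $(\beta/\alpha)v$ is as required. Q.E.D.

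*Proof of Proposition 3.* Suppose the level sets have the stated forms, and let $C$ surround $\mu$ as in (c). For each $c>\Phi(\mu)$, the set $C$ meets $\{\Phi\le c\}$. This is immediate for (16), and follows from Lemma 4 for (17). So (c) holds.

Conversely, let the conditions of Proposition 1 hold. By M, the set $A$ is closed under downward translation in any coordinate. Letting such a translation tend to infinity shows that a valid $v\in V$ which takes a positive value is nondecreasing. It is therefore of one of three types, with $\beta>0$:

(i) $\beta(e^{\theta\cdot y}-e^b)$, with $-\theta\in\Theta_0$;

(ii) $\beta(1-e^{\theta\cdot y-b})$, with $\theta\in\Theta_0$;

(iii) $b-\theta\cdot y$, with $\theta\in\Theta_0$.

*Case 1: some valid function has type (i).* By Lemma 7(b), the sum of two such functions is bounded above by a valid $v\in V$. This $v$ grows exponentially, so it has type (i), say with exponent $\theta$. Both summands are then bounded on the half-space $\theta\cdot y\le0$. It follows that all exponents of valid functions of type (i) lie on one ray.

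Choose valid $v_j$ of type (i) whose exponents approach the supremum of the possible lengths. Choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j\max_{B_j}|v_j|<\infty$. Then $\sum_j\varepsilon_jv_j$ is valid. A valid majorant in $V$ has type (i), and its exponent is at least as long as that of each $v_j$. Hence there is a longest exponent $\theta^*$. Put
$$b=\sup_{\nu\in A}\Lambda_\nu(\theta^*),\qquad v^*(y)=e^{\theta^*\cdot y}-e^b.$$

Let $v$ be any valid function of the three types, and let $v'\in V$ be a valid majorant of $v^*+v$. Growth along the ray through $\theta^*$ shows that $v'$ has type (i), exponent $\theta^*$, and coefficient $\beta\ge1$. Validity gives $v'\le\beta v^*$, so $v\le(\beta-1)v^*$. By Lemma 7(a), $A=\{\nu\mid\langle v^*,\nu\rangle\le0\}$. This is (16).

*Case 2: no valid function has type (i).* Define
$$h(\theta)=\inf_{\nu\in A}\Lambda_\nu(\theta)\in[-\infty,\infty),\qquad\theta\in\Theta_0.$$
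This function is upper semicontinuous, and Jensen's inequality gives
$$h(t\theta)\ge t\,h(\theta)\qquad\forall t\ge1.\tag{19}$$
Validity of (ii) means $h(\theta)\ge b$. Validity of (iii) implies $h(t\theta)\ge tb$ for all $t>0$. A law with a positive integral of (ii) has $\Lambda(\theta)<b$, and a law with a positive integral of (iii) has $\Lambda(t\theta)<tb$ for small $t$. By Lemma 7(a), $A$ is therefore the set (17) with $\Theta=\{h>-\infty\}$. It remains to show that $h$ is concave.

Suppose it is not. By upper semicontinuity there are distinct $\theta_1,\theta_2$, with finite values $h_1,h_2$, such that $h$ lies strictly below its chord on the whole open segment between them. Put
$$E_i(y)=e^{\theta_i\cdot y-h_i},\qquad\varphi=1-\tfrac12(E_1+E_2).$$
The function $\varphi$ is valid and has supremum 1. So it has a valid majorant $v$ of type (ii) or (iii), with parameters $\theta,b$. In either case $\varphi(y)\ge0$ implies $\theta\cdot y\le b$.

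For type (ii) we have $\beta\ge1$ and
$$\beta e^{\theta\cdot y-b}\le\beta-1+\tfrac12[E_1(y)+E_2(y)]\qquad\forall y.\tag{20}$$
Comparing growth rates shows that $\theta$ is in the convex hull of $0,\theta_1,\theta_2$. For type (iii), $\theta\cdot y$ is bounded above on $\{y\mid\theta_i\cdot y\le h_i,\ i=1,2\}$. By Farkas' lemma, $\theta$ is a nonnegative combination of $\theta_1,\theta_2$. We may then rescale the pair $(\theta,b)$ so that $\theta$ lies in the same convex hull and is as short as we wish. For both types,
$$h(t\theta)\ge t\theta\cdot y\qquad\text{if }t\ge1\text{ and }E_1(y)+E_2(y)\le2.\tag{21}$$

Suppose first that $\theta_1,\theta_2$ are linearly independent. Choose $t\ge1$ with $t\theta$ on the segment between them. Taking $y$ with $E_1=E_2=1$ in (21) shows that $h(t\theta)$ is not below the chord. So $t\theta$ is an endpoint, say $\theta_1$. Taking $y$ with $E_1=3/2$ and $E_2=1/2$ now gives $h_1>h_1$, a contradiction.

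Otherwise we may assume $\theta_2=\sigma\theta_1$ with $\sigma>1$. By (19) and the choice of the segment, $h_2>\sigma h_1$. Thus $E_2<1$ where $E_1=1$, and there is a $y$ with $E_1>1$ and $E_1+E_2\le2$. Write $\theta=p\theta_1$. If $p\le1$, then (21) with $t=1/p$ gives $h_1>h_1$. Hence $v$ has type (ii) and $1<p\le\sigma$.

Let $\ell(\vartheta)=\vartheta\cdot a-r$ with $r\ge0$. Multiplying (20) at $y=a$ by $e^{-r}$, we find that
$$e^{\ell(\theta_1)-h_1}+e^{\ell(\theta_2)-h_2}\le2\ \Longrightarrow\ \ell(\theta)\le b\le h(\theta).\tag{22}$$
Any values $\ell_1,\ell_2$ with $\ell_2\ge\sigma\ell_1$ are taken at $\theta_1,\theta_2$ by such a function. With $\ell_i=h_i$, (22) shows that $h(\theta)$ is not below the chord, so $\theta=\theta_2$. With $\ell_1=h_1+\log\frac12$ and $\ell_2=h_2+\log\frac32$, it then gives $h_2>h_2$. This contradiction proves that $h$ is concave. Q.E.D.

For continuous criteria not covered by Propositions 2 and 3, condition (c) remains necessary and sufficient, but we have not obtained an explicit list.
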